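# The Efron–Morris estimator of a normal precision matrix is admissible

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study admissibility in estimation of the precision matrix $\Omega$ of a $p$-variate normal distribution from $n$ observations. The loss is $\operatorname{tr}\{(\delta-\Omega)^2S\}$, where $S$ is the Wishart matrix, and $\Omega$ ranges over all positive definite matrices. We prove that the estimator $(n-p-1)S^{-1}+(p^2+p-2)I/\operatorname{tr}S$ of Efron and Morris (1976) is admissible whenever $p\ge2$ and $n\ge p+2$. Its Moore–Penrose analogue is admissible whenever $n\ge2$ and $p\ge n+2$.

For $p\ge 2$ and $n\ge p+2$, we give a general sufficient condition for admissibility. We also characterize admissibility for all scale equivariant estimators that lie within $O(1/\operatorname{tr}S)$ of a multiple of $S^{-1}$. Finally, we show that Brown's recurrence criterion fails in this problem: an explicit generalized Bayes estimator has bounded normalized risk and a recurrent diffusion, but is inadmissible.

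*Key words and phrases:* admissibility, Blyth's method, decision theory, Efron–Morris estimator, generalized Bayes estimator, recurrence, truncated prior, Wishart distribution.

## 1 Introduction

This paper asks whether the classical improved estimator of a normal precision matrix can be improved further. For a normal mean, the James–Stein estimator is itself inadmissible, since it is not generalized Bayes. Efron and Morris (1976) found its counterpart for the precision matrix. Further improvements on the unbiased estimator were given by Haff (1977), Dey (1987) and, for singular Wishart matrices, Kubokawa and Srivastava (2008). These are dominance results. To our knowledge, the admissibility of the Efron–Morris estimator has not been decided. For independent precisions, Tsukuma and Kubokawa (2007b) constructed generalized Bayes minimax estimators and related them to potential theory, but left admissibility open.

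Let $X$ be an $n\times p$ matrix with independent rows distributed as $N_p(0,\Omega^{-1})$, where $\Omega$ is an arbitrary positive definite matrix. Put $S=X^tX$ and $T=\operatorname{tr}S$. An estimator is a measurable function of $X$ with values in the symmetric matrices. We use the loss of Efron and Morris,

$$\|\delta-\Omega\|_S^2=\operatorname{tr}\{(\delta-\Omega)^2S\}=\|X(\delta-\Omega)\|^2, \tag{1.1}$$

and denote the risk by $R(\delta,\Omega)$. Unless otherwise stated, $p\ge2$ and $n\ge p+2$, and

$$a=n-p-1,\qquad b=p^2+p-2 .$$

The unbiased estimator $\delta^{UB}=aS^{-1}$ has risk $(p+1)\operatorname{tr}\Omega$. Efron and Morris (1976) showed that it is minimax when (1.1) is divided by $n\operatorname{tr}\Omega$, and that it is dominated by

$$\delta^{EM}=aS^{-1}+\frac bT\,I. \tag{1.2}$$

Our aims are

1. to prove that $\delta^{EM}$ and its singular analogue are admissible,
2. to characterize admissibility in a class of scale equivariant estimators containing $\delta^{EM}$, and
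3. to determine whether recurrence governs admissibility in this problem.

The starting point is the truncated prior of Tsukuma and Kubokawa (2007b), in which a common random quantity $\gamma$ is added to all the precisions. Its matrix version makes $\delta^{EM}$ exactly generalized Bayes. The same device also supplies approximating priors for the method of Blyth (1951): we translate the prior at random, in addition to reweighting it. No smoothness of the prior is needed, in contrast with Brown and Hwang (1982). This matters because the prior of $\delta^{EM}$ has no density when $n\le 2p-1$.

Brown (1971) proved that a generalized Bayes estimator of a normal mean with bounded risk is admissible if and only if an associated diffusion is recurrent. Johnstone (1984) obtained a Poisson analogue, and Brown (1979) gave a general heuristic theory. We show that the corresponding statement for the precision matrix is false. Our counterexample admits no improvement with a pointwise smaller unbiased risk estimate, and its inadmissibility comes from a fourth order inequality. Higher order effects also occur in the nuisance parameter problems of Berger (1976).

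Section 2 gives a general condition for admissibility, and Section 3 applies it to the Efron–Morris estimator. Section 4 contains the characterization, and Section 5 the counterexample.

## 2 Admissibility via truncated priors

### 2.1 Generalized Bayes estimators

Let $\mathcal P$ be the cone of positive definite matrices, and let $\rho=\rho(S)$ be the smallest eigenvalue of $S$. The gradient is defined by $df=\operatorname{tr}(\nabla f\,dS)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $\mathcal L$ be the class of functions

$$L(S)=\int e^{-\operatorname{tr}(\Omega S)/2}\mu(d\Omega)$$

that are finite on $\mathcal P$, where $\mu$ is a nonzero measure on the closure of $\mathcal P$. If $\mu$ is concentrated on $\mathcal P$, the prior $\pi(d\Omega)=(2\pi)^{np/2}|\Omega|^{-n/2}\mu(d\Omega)$ gives $X$ the marginal density $L(X^tX)$. The posterior mean is

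$$\delta_L=-2\nabla\log L .$$

As is customary in complete class theory, we also call $\delta_L$ generalized Bayes when $\mu$ charges the boundary. The marginal measure $M$ of $S$ is the image of $L(X^tX)\,dX$, so that

$$M(dS)=cL(S)|S|^{a/2}dS.$$

The class $\mathcal L$ is closed under products, which correspond to convolutions of measures. It is also closed under convergent mixtures and under $S\mapsto S+\lambda I$ for $\lambda>0$. In particular,

$$L^{EM}(S)=|S|^{-a/2}T^{-b/2}=c\int_0^\infty\!\!\int_{\mathbb R^{p\times a}}e^{-\operatorname{tr}\{(ZZ^t+\gamma I)S\}/2}\,\gamma^{b/2-1}\,dZ\,d\gamma \tag{2.1}$$

belongs to $\mathcal L$, and its generalized Bayes estimator is $\delta^{EM}$.

For an estimator $\delta$ and $\tilde L\in\mathcal L$, put

$$\Delta(\delta,\tilde L)=\int\|\delta-\delta_{\tilde L}\|_S^2\,\tilde L(X^tX)\,dX .$$

This is the excess Bayes risk of $\delta$ under the prior of $\tilde L$. If $\delta=\delta_L$, then

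$$\Delta(\delta_L,\tilde L)=16\int\|\nabla v\|_S^2\,dM,\qquad v=(\tilde L/L)^{1/2}. \tag{2.2}$$

The following form of Blyth's method holds for all $n$ and $p$.

**Lemma 2.1** *Let $\delta$ have finite risk, and let $L_j\in\mathcal L$ have measures concentrated on $\mathcal P$. Assume that*

- *$\int L_j\,dX<\infty$ and $\operatorname{tr}\delta_{L_j}$ is bounded, for each $j$;*
- *$L_j(X^tX)\ge m_*(X)$ for a positive function $m_*$ not depending on $j$;*
- *$\Delta(\delta,L_j)\to0$.*

*Then $\delta$ is admissible.*

**Proof.** The Bayes risk of the zero estimator is $n\int(\operatorname{tr}\delta_{L_j})L_j\,dX<\infty$, so the minimal Bayes risk is finite. If $R(\delta',\Omega)\le R(\delta,\Omega)$ for all $\Omega$, it follows that $\Delta(\delta',L_j)\le\Delta(\delta,L_j)$. Hence

$$\int\|\delta'-\delta\|_S^2\,m_*\,dX\le4\Delta(\delta,L_j)\to0 .$$

Thus $X\delta'=X\delta$ almost everywhere, and the two risks are equal. ■

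### 2.2 General condition for admissibility

The next theorem restricts the marginal mass near infinity and near the singular matrices. Its conditions are of the same type as the volume tests for recurrence surveyed by Grigor'yan (1999).

**Theorem 2.1** *Let $L\in\mathcal L$. Assume that, for some constants $h$ and $C$,*

- (A0) $\operatorname{tr}\{\delta_L(S)S\}\le h$ *for all* $S\in\mathcal P$;
- (A1) $M\{T\le\tau\}\le C\tau\log(e\tau)$ *for* $\tau\ge1$;
- (A2) $M\{T\le1,\ \rho\le\lambda\}\le C\lambda\log(e/\lambda)$ *for* $0<\lambda\le1$.

*Then $\delta_L$ is admissible.*

**Proof.** Write $\delta=\delta_L$. For a positive semidefinite matrix $K$,

$$\|K\|_S^2\le(\operatorname{tr}K)\operatorname{tr}(KS)\le\{\operatorname{tr}(KS)\}^2/\rho. \tag{2.3}$$

So (A0) gives $\|\delta\|_S^2\le h^2\operatorname{tr}S^{-1}$, and therefore

$$R(\delta,\Omega)\le C\operatorname{tr}\Omega. \tag{2.4}$$

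The function $L$ is decreasing in the matrix order. Integrating (A0) along rays gives

$$L(kS)\ge k^{-h/2}L(S),\qquad k\ge1. \tag{2.5}$$

*Step 1: the approximating priors.* For $N>e$, let $g_N(y)=1-\log y/\log N$ on $[1,N]$. Then $\omega_N(dy)=2g_N|g_N'|\,dy$ is a probability measure, and

$$\omega_N([y,N])=g_N(y)^2,\qquad\int_1^Ny\,g_N'(y)^2\,dy=\frac1{\log N}. \tag{2.6}$$

Write $\lambda=e^{-y}$ and $r_\lambda(S)=L(S+\lambda I)/L(S)$. Define

$$q(T)=\int e^{-\lambda T/2}\omega_N(dy),\qquad u(S)=\int r_\lambda(S)\,\omega_{N'}(dy),\qquad\tilde L=Luq. \tag{2.7}$$

Then $\tilde L\in\mathcal L$, and its measure is concentrated on $\{\Omega\succeq e^{-N}I\}$. Moreover,

$$L(S+I)e^{-T/2}\le\tilde L(S)\le L(S)e^{-\eta T},\qquad\eta=e^{-N}/2 .$$

So $\tilde L$ is integrable by (A1). By (A0), $\operatorname{tr}\delta(S+\lambda I)\le h/\lambda$, and hence $\operatorname{tr}\delta_{\tilde L}\le he^{N'}+p$.

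By Lemma 2.1, it remains to make $\Delta(\delta,\tilde L)$ arbitrarily small. Since $u\le1$,

$$\Delta(\delta,\tilde L)\le8J_1+8J_2,\qquad J_1=\int\frac{Tq'(T)^2}{q(T)}\,dM,\quad J_2=\int\frac{\|\nabla u\|_S^2}{u}\,e^{-\eta T}dM .$$

*Step 2: evaluation of $J_1$.* By (2.6), $q(T)\ge g_N(y)^2e^{-\lambda T/2}$ for every $y\in[1,N]$. Hence

$$|q'|\le\sqrt q\int|g_N'|\,\lambda e^{-\lambda T/4}\,dy .$$

Since $\int\lambda e^{-\lambda T/4}dy\le4/T$, the Cauchy–Schwarz inequality gives

$$Tq'^2/q\le4\int g_N'^2\,\lambda e^{-\lambda T/4}\,dy .$$

By (A1), $\int\lambda e^{-\lambda T/4}dM\le Cy$. Thus $J_1\le C/\log N$, with $C$ independent of $N$ and $N'$.

*Step 3: a pointwise bound for $\nabla u$.* Let $E[\,\cdot\mid S]$ denote expectation under the posterior associated with $L$, and put $V=\operatorname{tr}(\Omega S)$. By (2.5),

$$E[e^{V/4}\mid S]=L(S/2)/L(S)\le2^{h/2},$$

so $E[V^2\mid S]\le C$. Differentiation gives

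$$-2\nabla r_\lambda=r_\lambda\{\delta(S+\lambda I)-\delta(S)\}=-E\big[(\Omega-\delta(S))(1-e^{-\lambda\operatorname{tr}\Omega/2})\mid S\big].$$

Apply (2.3) to both expressions, using $\operatorname{tr}\Omega\le V/\rho$ in the second. This yields

$$\|\nabla r_\lambda\|_S\le C\rho^{-1/2}\min(r_\lambda,\lambda/\rho).$$

Put $g=g_{N'}$. Since $r_\lambda$ increases with $y$, we have $u\ge g(y)^2r_\lambda$. For $\lambda\le\rho$, (2.5) gives $r_\lambda\ge2^{-h/2}$. Therefore

$$\|\nabla u\|_S\le C\sqrt{u/\rho}\,\Big\{\int_{\lambda\le\rho}|g'|\,\frac\lambda\rho\,dy+\int_{\lambda>\rho}|g'|\sqrt{r_\lambda}\,dy\Big\}.$$

Note that $\int_{\lambda\le\rho}(\lambda/\rho)\,dy\le1$ and $\int_{\lambda>\rho}(\rho/\lambda)^{1/4}dy\le4$. The Cauchy–Schwarz inequality then gives

$$\frac{\|\nabla u\|_S^2}u\le C\int g'(y)^2\Big\{\frac\lambda{\rho^2}1(\rho\ge\lambda)+\frac{\lambda^{1/4}}{\rho^{5/4}}\,r_\lambda\,1(\rho<\lambda)\Big\}dy. \tag{2.8}$$

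*Step 4: evaluation of $J_2$.* In this step, constants may depend on $N$ but not on $N'$. Put $\tilde M=e^{-\eta T}M$. Since $L$ is decreasing, a change of scale gives

$$M\{T\le k,\ \rho\le\lambda\}\le k^{np/2}M\{T\le1,\ \rho\le\lambda\},\qquad k\ge1 .$$

So (A2) implies

$$\tilde M\{\rho\le\lambda\}\le C\lambda\log(e+1/\lambda)\quad\text{for all }\lambda>0. \tag{2.9}$$

Summing over the sets $\{e^j\lambda\le\rho<e^{j+1}\lambda\}$, $j\ge0$, shows that the first term in the braces of (2.8) has $\tilde M$-integral at most $Cy$.

For the second term, write $S=S_0+\rho I$ with $S_0\in\partial\mathcal P$. By Fubini's theorem, $dS=d\rho\,\sigma(dS_0)$ for a measure $\sigma$ on $\partial\mathcal P$. Let $\rho<\lambda$, and let $S'=S_0+\rho'I$ with $2\lambda\le\rho'\le3\lambda$. Then $S'\preceq3(S+\lambda I)$ and $|S|/|S'|\le\rho/\lambda$. From (2.5) and $a\ge1$,

$$r_\lambda(S)L(S)|S|^{a/2}e^{-\eta\operatorname{tr}S}\le C(\rho/\lambda)^{1/2}L(S')|S'|^{a/2}e^{-\eta\operatorname{tr}S'}.$$

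Now $\int_0^\lambda\lambda^{1/4}\rho^{-5/4}(\rho/\lambda)^{1/2}d\rho=4$. Averaging over $\rho'$ and integrating over $S_0$, we see that the second term has $\tilde M$-integral at most $C\lambda^{-1}\tilde M\{\rho\le3\lambda\}\le Cy$.

By (2.6), $J_2\le C/\log N'$. Choosing first $N$ and then $N'$ large completes the proof. ■

## 3 Admissibility of the Efron–Morris estimator

We first record the scalar correction that leads from $\delta^{UB}$ to $\delta^{EM}$. The idea is due to Efron and Morris (1976), and Tsukuma and Kubokawa (2007a) developed it into a general method. Call $\delta$ *scale equivariant* if $\delta(kS)=\delta(S)/k$ for all $k>0$.

**Proposition 3.1** *Let $np>2$, and let $\delta$ be scale equivariant with finite risk. Put $\kappa=np-2-\operatorname{tr}(\delta S)$. Then*

$$R(\delta+\kappa I/T,\Omega)=R(\delta,\Omega)-E[\kappa^2/T].$$

**Proof.** The expectations below are finite because $\{\operatorname{tr}(\delta S)\}^2\le T\|\delta\|_S^2$. The variable $V=\operatorname{tr}(\Omega S)$ has the $\chi^2_{np}$ distribution and is independent of $S/V$. Since $\kappa V/T$ is a function of $S/V$, we have $E[\kappa V/T]=(np-2)E[\kappa/T]$. The risk difference is therefore

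$$E\big[\kappa^2/T+2\kappa\{\operatorname{tr}(\delta S)-V\}/T\big]=-E[\kappa^2/T].\qquad■$$

The main theorem shows that, starting from $\delta^{UB}$, this one correction already gives an admissible estimator. Let $S^+$ denote the Moore–Penrose inverse.

**Theorem 3.1** *Consider the loss (1.1), with $\Omega$ ranging over all positive definite matrices.*

(i) *If $p\ge2$ and $n\ge p+2$, the Efron–Morris estimator (1.2) is admissible.*

(ii) *If $n\ge2$ and $p\ge n+2$, the estimator*

$$\delta^{EM+}=(p-n-1)S^++\frac{n^2+n-2}{T}\,I$$

*is admissible and dominates $(p-n-1)S^+$.*

**Proof.** (i) We apply Theorem 2.1 to (2.1). Condition (A0) holds because $\operatorname{tr}(\delta^{EM}S)=np-2$. With $d=p(p+1)/2$, the marginal measure is

$$M(dS)=c\,T^{1-d}dS. \tag{3.1}$$

The set $\{S\in\mathcal P:T\le\tau\}$ has volume $c\tau^d$. Hence $M\{T\le\tau\}=C\tau$, which gives (A1).

The set $\{T\le\tau,\ \rho>\lambda\}$ is the translate by $\lambda I$ of $\{S\in\mathcal P:T\le\tau-p\lambda\}$. Therefore

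$$M\{T\le1,\ \rho\le\lambda\}=C\int_0^1\tau^{1-d}\{\tau^{d-1}-(\tau-p\lambda)_+^{d-1}\}\,d\tau\le C\int_0^1\min(1,\lambda/\tau)\,d\tau .$$

The last integral equals $\lambda\log(e/\lambda)$, which gives (A2).

(ii) Put $a'=p-n-1$, $b'=n^2+n-2$ and $W=XX^t$. Since $p\ge n+2$, $E[\operatorname{tr}W^{-1}]$ is finite, so both estimators have finite risk. Dominance follows from Proposition 3.1.

Let $\nabla_X$ be the gradient with respect to $X$. Then

$$X\delta^{EM+}=a'W^{-1}X+b'X/T=-\nabla_X\log\{|W|^{-a'/2}T^{-b'/2}\}.$$

The function in braces is (2.1) for the transposed data matrix $X^t$. Its approximants (2.7) are

$$\tilde m(X)=q(T)\int|W+\lambda I_n|^{-a'/2}(T+n\lambda)^{-b'/2}\,\omega_{N'}(dy).$$

Apply part (i) and the proof of Theorem 2.1 with $n$ and $p$ interchanged. They show that these functions are integrable, that they have a common positive lower bound, and that

$$\int\|X\delta^{EM+}+\nabla_X\log\tilde m\|^2\,\tilde m\,dX \tag{3.2}$$

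can be made arbitrarily small.

Now $|W+\lambda I_n|=\lambda^{n-p}|S+\lambda I_p|$. Since $a'$ is a positive integer, the Gaussian integral used in (2.1) shows that $\tilde m(X)=\tilde L(X^tX)$. Here $\tilde L$ is the Laplace transform of a finite measure on positive definite $p\times p$ matrices. Because $\lambda\ge e^{-N'}$, the trace of $\delta_{\tilde L}$ is bounded. Finally, $X\delta_{\tilde L}=-\nabla_X\log\tilde m$, so (3.2) equals $\Delta(\delta^{EM+},\tilde L)$. Lemma 2.1 applies. ■

The function $L^{EM}(X^tX)$ also appears in Matsuda, Komaki and Strawderman (2023), as a prior density for a normal mean matrix. The admissibility question raised there concerns a different estimator and a different problem.

## 4 Characterization of scale equivariant admissible estimators

We use the following version of the necessary condition of Stein (1955).

**Lemma 4.1** *If $\delta$ has finite risk and is admissible, there are $L_j\in\mathcal L$, whose measures have finite support in $\mathcal P$, such that $L_j\ge e^{-T/2}$ and $\Delta(\delta,L_j)\to0$.*

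**Proof.** Work in the Hilbert space of estimators with squared norm $E_I\|\delta'\|_S^2$. Each $R(\cdot,\Omega)$ is convex and, by Fatou's lemma, lower semicontinuous. Hence it is weakly lower semicontinuous.

Fix $\varepsilon>0$. The set $\{\delta':R(\delta',I)\le R(\delta,I)-\varepsilon\}$ is weakly compact. By admissibility, it misses the intersection of the sets

$$\{\delta':R(\delta',\Omega)\le R(\delta,\Omega)+\theta\},\qquad\Omega\in\mathcal P,\ \theta>0 .$$

It therefore misses a finite intersection, given by $\Omega_1,\dots,\Omega_k$ and a common $\theta$. The estimator $\delta$ satisfies these $k$ constraints strictly. So the Lagrange multiplier theorem for convex programs gives $\pi_i\ge0$ with

$$R(\delta',I)+\sum_i\pi_i\{R(\delta',\Omega_i)-R(\delta,\Omega_i)-\theta\}\ge R(\delta,I)-\varepsilon$$

for every $\delta'$ for which these risks are finite.

Thus $\delta$ has excess Bayes risk at most $\varepsilon$ under the prior with mass $1$ at $I$ and masses $\pi_i$ at $\Omega_i$. Multiply this prior by $(2\pi)^{np/2}$ and let $\varepsilon\to0$. ■

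As in Brown (1971) and Berger and Srinivasan (1978), a complete class property follows.

**Proposition 4.1** *An admissible estimator with finite risk equals $\delta_L$ almost everywhere, for some $L\in\mathcal L$.*

**Proof.** By Lemma 4.1, $\delta_{L_j}\to\delta$ almost everywhere along a subsequence. If convergence holds at $S_0$, then for $S\in S_0+\mathcal P$, convexity and monotonicity give

$$0\ge\log L_j(S)-\log L_j(S_0)\ge-\tfrac12\operatorname{tr}\{\delta_{L_j}(S_0)(S-S_0)\}.$$

Since $S_0$ can be taken arbitrarily small, the convex functions $\log L_j$ are locally equi-Lipschitz on $\mathcal P$. A subsequence of $L_j/L_j(I)$ therefore converges locally uniformly to a positive function $L$. By the continuity theorem for Laplace transforms, $L\in\mathcal L$. The gradients of the convex functions converge to that of their smooth limit, so $\delta=\delta_L$ almost everywhere. ■

**Theorem 4.1** *Let $\delta$ be scale equivariant, and suppose that $\|\delta-\alpha S^{-1}\|\le C/T$ for constants $\alpha$ and $C$. Then $\delta$ is admissible if and only if all of the following hold:*

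(i) *$\delta=\delta_L$ almost everywhere for some $L\in\mathcal L$;*

(ii) *$\operatorname{tr}(\delta S)=np-2$ almost everywhere;*

(iii) *$\alpha\le n-p-1$.*

**Proof.** The risk is finite. Conditions (i) and (ii) are necessary by Propositions 4.1 and 3.1, so we assume them.

By (ii), $L$ is homogeneous of degree $-(np-2)/2$. The function $\log(L|S|^{\alpha/2})$ has bounded gradient on the bounded convex set $\{S\in\mathcal P:T=1\}$, so it is bounded there. Writing $\asymp$ for equality up to bounded factors, we obtain

$$L\asymp|S|^{-\alpha/2}T^{-(np-2-p\alpha)/2}. \tag{4.1}$$

Suppose $\alpha\le a$. Then $|S|\le T^p$ gives $L\le CL^{EM}$. So (A1) and (A2) hold, and $\delta$ is admissible by Theorem 2.1.

Suppose $\alpha>a$, and assume that $\delta$ is admissible. Take $L_j$ from Lemma 4.1 and put $v_j=(L_j/L)^{1/2}$. Consider the segments $S=S_0+\rho I$, $0<\rho\le1$, where $S_0$ ranges over a compact set of matrices of rank $p-1$ with positive $\sigma$-measure.

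On each segment, $v_j\to0$ as $\rho\to0$, because $L_j$ is bounded and $L\to\infty$. At $\rho=1$ we have $v_j\ge c$, uniformly in $j$ and $S_0$. Hence

$$c^2\le\int_0^1\rho^{1-(\alpha-a)/2}(\partial_\rho v_j)^2\,d\rho\;\int_0^1\rho^{-1+(\alpha-a)/2}\,d\rho ,$$

and the last integral is finite. On these segments, $\|\nabla v_j\|_S^2\ge\rho(\partial_\rho v_j)^2/p$ and $L|S|^{a/2}\asymp\rho^{-(\alpha-a)/2}$. Integrating over $S_0$ and using (2.2), we find that $\Delta(\delta,L_j)$ is bounded away from zero. This is a contradiction. ■

These results have the following consequences.

**[1] Uniqueness.** By Proposition 3.1 and Theorem 3.1, $\delta^{EM}$ is, up to null sets, the only admissible scale equivariant estimator with finite risk of the form $\delta^{UB}+r(S)I$.

**[2] Ridge type estimators.** Let $\alpha\le n-p-1$ and $\beta$ be nonnegative integers such that $\kappa=np-2-p(\alpha+\beta)\ge0$, and let $\lambda>0$. The Gaussian integral in (2.1) shows that $|S|^{-\alpha/2}|S+\lambda TI|^{-\beta/2}T^{-\kappa/2}$ belongs to $\mathcal L$. By Theorem 4.1,

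$$\alpha S^{-1}+\beta(S+\lambda TI)^{-1}+\{\beta\lambda\operatorname{tr}(S+\lambda TI)^{-1}+\kappa/T\}I$$

is admissible.

**[3] Non-equivariant estimators.** For $\lambda>0$ and $\kappa\ge b$, the function $|S|^{-a/2}(\lambda+T)^{-\kappa/2}$ belongs to $\mathcal L$ and is at most $CL^{EM}$. By Theorem 2.1, $\delta^{UB}+\kappa I/(\lambda+T)$ is admissible.

## 5 An inadmissible estimator with a recurrent diffusion

Let $m(X)=L(X^tX)$. The analogue of Brown's diffusion is the diffusion on full rank matrices with generator $m^{-1}\operatorname{div}(m\nabla_X\,\cdot\,)$. We use the standard analytic criterion for its recurrence: there are Lipschitz functions $\varphi_k$ with compact support in $\mathcal P$ such that

$$0\le\varphi_k\le1,\qquad\varphi_k\to1,\qquad\int\|\nabla\varphi_k\|_S^2\,dM\to0. \tag{5.1}$$

Recurrence rules out every improvement by a pointwise comparison of unbiased risk estimates. To see this, let $g$ be continuously differentiable and put $G=Xg$. Stein's identity gives $\|G\|^2-2m^{-1}\operatorname{div}(mG)$ as the unbiased estimate of the risk difference between $\delta_L+g$ and $\delta_L$. Suppose that it is nonpositive everywhere. Multiplying by $\varphi_k^2m$ and integrating by parts gives

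$$\int\varphi_k^2\|G\|^2m\,dX\le16\int\|\nabla_X\varphi_k\|^2m\,dX\to0,$$

so that $G=0$.

We now place the prior on the curve $\Omega=\operatorname{diag}(x^2,\dots,x^2,x)$, $x>0$. Put $s=s_{pp}$, $T_0=T-s$ and $\nu=np-(n+3)/2$, and define

$$L(S)=\int_0^\infty x^{\nu-1}e^{-(x^2T_0+xs)/2}\,dx. \tag{5.2}$$

**Theorem 5.1** *Let $p\ge2$ and $n\ge p+2$. The generalized Bayes estimator $\delta_L$ given by (5.2) satisfies $R(\delta_L,\Omega)\le C\operatorname{tr}\Omega$, and its diffusion is recurrent. Nevertheless, it is inadmissible.*

**Proof.** *Step 1: bounded risk and recurrence.* As a function of $(T_0,s)$, $L$ satisfies

$$L(\lambda^2T_0,\lambda s)=\lambda^{-\nu}L(T_0,s),\qquad L\asymp(\sqrt{T_0}+s)^{-\nu}.$$

Euler's relation gives $\operatorname{tr}(\delta_LS)\le2\nu$, so (2.4) holds.

Under $dX$, the pair $(T_0,s)$ has density proportional to $T_0^{n(p-1)/2-1}s^{n/2-1}$. Since $\nu>n(p-1)$, integration gives

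$$M\{s\le\lambda\}=C\lambda^{3/2},\qquad M\{T_0\le\tau\}=C\tau^{3/4}.$$

Also $\|\nabla s\|_S^2=s$, $\|\nabla T_0\|_S^2=T_0$, and $\|\nabla\rho\|_S^2=\rho$ almost everywhere.

Take $\varphi$ to be a product of four cutoffs, each varying linearly over a dyadic interval. They remove $\{s\le\lambda\}$, $\{T_0\ge\tau\}$, $\{s\ge\tau'\}$ and $\{\rho\le\varepsilon\}$. The first two contribute $O(\lambda^{1/2})$ and $O(\tau^{-1/4})$ to the integral in (5.1). For fixed $\tau$, the third contributes $O(1/\tau')$. On the support of the first three, $L$ and $T$ are bounded, so the fourth contributes $O(\varepsilon^{a/2})$. Choosing the parameters in this order proves (5.1).

*Step 2: a lower bound for the excess Bayes risk.* Let $\tilde L\ge e^{-T/2}$ have a measure with finite support in $\mathcal P$, and put $U=\tilde L/L=v^2$. By Lemma 4.1, it suffices to bound $\Delta(\delta_L,\tilde L)$ below by a positive constant that does not depend on $\tilde L$.

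Write $S=DZD$ with $D=\operatorname{diag}(s,\dots,s,\sqrt s)$, so that $Z_{pp}=1$. Let $z$ be the vector of the remaining free entries of $Z$. Let $B$ be a small closed ball in the $z$ coordinates, centered at $Z=I$, on which $Z\succeq I/2$. Then

$$dS=s^k\,dz\,ds,\qquad k=(p-1)(p+3/2),$$

and $M(dS)\asymp s^{1/2}\,dz\,ds$ on the tube $\{z\in B\}$.

Put $K=\nabla v$. On the tube, $\|K\|_S^2\ge\frac12\sum_{i,j}D_{ii}^2K_{ij}^2$. Up to constant factors, the derivatives of $v$ with respect to $z$ are $s^2K_{ij}$ for $i,j<p$ and $s^{3/2}K_{pj}$ for $j<p$. Hence $\|\nabla v\|_S^2\ge cs^{-2}|\nabla_zv|^2$, and (2.2) gives

$$\Delta(\delta_L,\tilde L)\ge c\int_0^\infty\mathcal E(s)s^{-3/2}\,ds,\qquad\mathcal E(s)=\int_B|\nabla_zv|^2\,dz. \tag{5.3}$$

*Step 3: a fourth order inequality.* In the coordinates given by the entries of $S$, let

$$P=2\frac{\partial}{\partial s_{11}}+4\frac{\partial^2}{\partial s^2}.$$

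This operator multiplies $e^{-\operatorname{tr}(\Omega S)/2}$ by $\Omega_{pp}^2-\Omega_{11}$. Therefore $PL=0$ and $P^2\tilde L\ge0$. Writing $L_s$ and $L_{ss}$ for the partial derivatives in $s$, we have, for any smooth function $F(s)$,

$$P^2(FL)=16\,(4F''L_{ss}+4F'''L_s+F''''L). \tag{5.4}$$

Let $f_0\ge0$ be a nonzero smooth function supported in the interior of $B$. Put

$$\chi(s)=\frac1{1+\sqrt s},\qquad f(S)=\chi(s)\,s^{3+\nu-k}f_0(z),\qquad H=L\,(P^*)^2f,$$

where $P^*$ is the formal adjoint of $P$. Integration by parts gives

$$\int UH\,dS=\int fP^2\tilde L\,dS\ge0. \tag{5.5}$$

There are no boundary terms. At $s\to0$ they are $O(s^\nu)$, because all derivatives of $\tilde L$ are bounded. At $s\to\infty$ they decay exponentially.

Each application of $P^*$ lowers the scaling degree by two, and $|s^j\chi^{(j)}|\le C\chi$ for $j\le4$. Hence

$$|H|\,s^k\le C\chi(s)/s. \tag{5.6}$$

By scaling, the integrals of $fL_{ss}$, $-fL_s$ and $fL$ over the slice with fixed $s$ equal $A_1s\chi$, $A_2s^2\chi$ and $A_3s^3\chi$, with positive constants $A_i$. Apply (5.4) with compactly supported $F$ and integrate by parts. This shows that the integral of $H$ over the slice is

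$$\Psi(s)=16\{4A_1(s\chi)''+4A_2(s^2\chi)'''+A_3(s^3\chi)''''\}.$$

All three terms are negative, because

$$\chi(s)=\frac1\pi\int_0^\infty\frac{\sqrt\xi\,d\xi}{(1+\xi)(\xi+s)},\qquad\frac{d^{j+1}}{ds^{j+1}}\frac{s^j}{\xi+s}=-\frac{(j+1)!\,\xi^j}{(\xi+s)^{j+2}}.$$

Since $(s\chi)''=-(3+\sqrt s)/\{4\sqrt s\,(1+\sqrt s)^3\}$, we conclude that

$$\Psi(s)\le-c\,s^{-1/2}\chi(s)^2. \tag{5.7}$$

*Step 4: conclusion.* Let $\bar U(s)$ be the average of $U$ over $z\in B$, and put

$$J=\int_0^\infty\bar U\chi^2s^{-1/2}\,ds .$$

This integral is finite, since $\bar U=O(s^\nu)$ at zero and $\bar U$ decays exponentially at infinity. The Poincaré inequality on $B$ gives

$$\int_B|U-\bar U|\,dz\le C\int_B|\nabla_zU|\,dz\le C(\bar U\mathcal E)^{1/2}.$$

Substitute $U=\bar U+(U-\bar U)$ in (5.5), and use (5.6) and (5.7). We obtain

$$cJ\le C\int_0^\infty\chi\,(\bar U\mathcal E)^{1/2}\,\frac{ds}s\le CJ^{1/2}\Big(\int_0^\infty\mathcal E\,s^{-3/2}\,ds\Big)^{1/2}.$$

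By (5.3), $\Delta(\delta_L,\tilde L)\ge cJ$. Since $U\ge e^{-T/2}/L$, the integral $J$ has a positive lower bound independent of $\tilde L$. This proves the theorem. ■

The example satisfies (A0) and (A1). Thus condition (A2) of Theorem 2.1 cannot be replaced by recurrence.

We close with the limits of these results. They concern the loss (1.1) and the full parameter space. They do not cover the unweighted squared loss, or the restriction $\Omega\preceq I$ that arises in the empirical Bayes application of Efron and Morris. A necessary and sufficient condition on $L$ covering all estimators with bounded normalized risk remains to be found, and Theorem 5.1 shows that it must differ from recurrence.
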